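\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cX}{\mathcal X}
\newcommand{\cG}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\title{Near-Optimal Multi-bit Watermarking of Any-Order Language Models\\ in Polynomial Time with Model-Independent Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study distortionless multi-bit watermarking under a worst-case false-alarm constraint. The optimal miss-detection probability is known: a text can carry one of $T$ messages at false-alarm level $\alpha$ essentially when its surprisal exceeds $\log(T/\alpha)$. The constructions that established this have size exponential in the text length $L$, and their keys depend on the model. We show that the optimum can be approached in polynomial time, with a key and a decoder that do not depend on the model. The result holds for every text distribution given by an exact any-order oracle, the idealized form of a masked diffusion model. The encoder uses a one-time key, is exactly distortionless, and makes the same $L$ model calls as ordinary sampling. Except with probability $\delta$, decoding succeeds whenever the surprisal exceeds $(1+\eps)\log(T/\alpha)$ plus a polynomial in $1/\eps$ and $\log(LN/\delta)$, where $N$ is the vocabulary size. A further $O(r\log(LN/(\eps\delta)))$ bits of surprisal protect against $r$ substitutions by an adversary who knows the key. The polynomial has large degree, so the guarantee is of asymptotic interest.
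\end{abstract}

\section{Introduction}

A generative watermark lets the provider of a large language model recognize its own output \cite{kgw,kuditipudi,cgz}. A multi-bit watermark also conveys a message, such as an account identifier. Ideally it leaves the distribution of the text unchanged, can be read without the model or the prompt, and adds little to the cost of generation. We ask how much payload must be given up to have all three properties.

Without the last two requirements the answer is known. He et al.\ \cite{he25} proved a lower bound on the miss-detection probability under a worst-case false-alarm constraint, and Huang, Tian and Narayanan \cite{htn} proved that it is exact. In their constructions the key distribution is computed from the model, using tables indexed by all possible texts. They leave open efficient implementation, the sequence-level optimality of token-by-token generation, and robustness to modifications of the text. Adversaries who know the key are outside their formulation.

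Either requirement alone costs little. A decoder that holds the model can reach the entropy rate \cite{he26,forensics}, and arithmetic coding does so efficiently. A model-independent key loses little when the encoder can process the whole text distribution \cite{bhuang}. The difficulty is to meet both. A left-to-right encoder learns each token distribution just before using it, and the decoder never learns it. Gilani et al.\ \cite{arcmark} computed the resulting capacity for i.i.d.\ token distributions. On one source with one bit of entropy per token, it tends to about $0.28$ bits as the vocabulary grows. Searching over continuations helps, but with sampling access its cost is exponential in the number of bits per block \cite{dedic}.

When the tokens are independent and their distributions are known in advance, coding with non-causal state applies \cite{kt,gp,wetpaper,korada}. Guo et al.\ \cite{guo} bring this view to blocks of language-model tokens, with a decoder that knows the induced joint distribution. For dependent symbols, the Gibbs construction \cite{gibbs} embeds at the entropy of a symbol given all the others, which can be zero even when the total entropy is large. Several watermarks have been designed for masked diffusion models \cite{dgmark,tango,tidemark}. To our knowledge, none of these methods has been shown to approach the bound of \cite{he25,htn} for arbitrary text distributions.

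We prove that this bound can be approached with all three properties, provided that the model reports exact conditional marginals given any set of tokens. No stationarity, mixing or entropy-rate assumption is made. The overhead is an $\eps$ fraction of $\log(T/\alpha)$ plus a term polylogarithmic in the text length, and the running time is polynomial in $1/\eps$. In comparison, a one-pass left-to-right encoder with a model-independent key can need surprisal of order $\sqrt{L\log(T/\alpha)}$. Our scheme also corrects substitutions chosen with knowledge of the key.

We reveal positions in a random order and cut that order into windows of equal predicted entropy. The message is written into a draft of each window that treats its tokens as independent. Speculative sampling \cite{leviathan} then corrects the draft exactly. The main step bounds the dependence met along the entire text by a logarithmic quantity, with high probability. This is an adaptive version of the pinning lemma \cite{montanari,rt}. Pinning was used for parallel sampling in \cite{agr}, and entropy budgets were used for unmasking in \cite{benhamu}. Inside a window, we combine hashing, polarization \cite{arikan} and wet-paper coding \cite{kt,wetpaper} into one code that serves every product distribution. Short, strongly protected windows carry control information for the long ones, an architecture also found in \cite{gs}.

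Section 2 describes the system and Section 3 states the main theorem. Section 4 develops the window sampler. Sections 5 and 6 give the two inner constructions and combine them. Section 7 discusses the assumptions, and Section 8 concludes.

Notation: We write $[a:b]=\{a,\ldots,b\}$. The vocabulary $\cX$ has size $N\ge2$. Logarithms, entropies and divergences are in bits, and $h$ is the binary entropy function. For a distribution $P$ on $\cX^L$, the surprisal of a text $x$ is $\imath(x)=\log(1/P(x))$.

\section{System Description}

\subsection{Oracle, Encoder, and Decoder}

The model and the prompt together determine a distribution $P$ on $\cX^L$.

\begin{definition}
An any-order oracle for $P$ takes a set $A\subset[1:L]$ and an assignment $x_A$ of positive probability. In one call it returns the marginals $P(X_i=\cdot\mid X_A=x_A)$ for all $i\notin A$.
\end{definition}

One forward pass of a masked diffusion model is trained to compute these marginals \cite{hoogeboom,sahoo}.

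\begin{definition}
A scheme consists of a random key $Z$, a randomized encoder that maps a message $m\in[1:T]$ and $Z$ to a text $X$, and a decoder $\gamma(x,Z)\in[0:T]$. The law of $Z$ does not depend on $m$. The scheme is distortionless if $X\sim P$ for every $m$. It is model-independent if neither the law of $Z$ nor $\gamma$ depends on $P$, and the encoder accesses $P$ only through an oracle.
\end{definition}

A model-independent scheme is called distortionless when it is so for every $P$. As in \cite{htn}, a key is used for one text. Running times count arithmetic operations on real numbers, logarithms and biased coin flips.

\subsection{Decoding Errors}

The output $0$ means that no watermark was found. The worst-case false-alarm constraint is
\begin{align}
\Pr[\gamma(x,Z)\ne0]\le\alpha\qquad\text{for every }x\in\cX^L.\label{eq:fa}
\end{align}
With $d_H$ denoting Hamming distance, the miss-detection probability under $r$ substitutions is
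\begin{align*}
\beta^{(r)}(P)=\max_{m\in[1:T]}\Pr\big[\gamma(y,Z)\ne m\text{ for some $y$ with }d_H(y,X)\le r\ \big|\ m\big].
\end{align*}
The substitutions may therefore depend on the text, the model, the message and the key.

\section{Main Theorem}

Define
\begin{align}
\beta^*(b,P)=1-\sum_x\min\{2^{-b},P(x)\}=\E\big(1-2^{\imath(X)-b}\big)^+.\label{eq:opt}
\end{align}
The optimum found in \cite{htn}, with model-dependent keys, unlimited computation and no attack, is $\beta^*(\log(T/\alpha),P)$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $L,T\ge1$, $N\ge2$, $\alpha\in(0,1)$, $r\in[0:L]$ and $\eps,\delta\in(0,1/2]$. Put
\begin{align}
\Lambda=\log\frac{LN}{\eps\delta},\qquad \Gamma=(1+\eps)\log\frac T\alpha+Cr\Lambda+\Big(\frac\Lambda\eps\Big)^C.\label{eq:gamma}
\end{align}
There is a distortionless model-independent scheme that satisfies \eqref{eq:fa} and, for every $P$ on $\cX^L$,
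\begin{align*}
\beta^*(\log(T/\alpha),P)\ \le\ \beta^{(r)}(P)\ \le\ \beta^*(\Gamma,P)+\delta.
\end{align*}
Its encoder makes $L$ calls to an any-order oracle. Its key length, encoding time and decoding time are polynomial in $L$, $N$, $\log(T/\alpha)$, $1/\eps$ and $1/\delta$.
\end{theorem}

We separate the two directions. Part 1 of the converse is due to He et al.\ \cite{he25}.

\begin{theorem}[Converse Bound]\label{thm:conv}
The following hold for all distortionless schemes satisfying \eqref{eq:fa}, including those whose keys depend on $P$.
\begin{enumerate}
\item For every $P$, $\beta^{(r)}(P)\ge\beta^*(\log(T/\alpha),P)$.
\item If $1\le r\le L/2$ and $1\le\log(T/\alpha)\le L/2$, there is a $P$ with $\beta^{(r)}(P)\ge1/2$ whose texts all have surprisal at least $\log\frac T\alpha+r\log\frac{L(N-1)}{2r}-2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For each $x$, the average over $m$ of $\Pr[X=x,\gamma(x,Z)=m\mid m]$ is at most $P(x)$. By \eqref{eq:fa} it is also at most $\alpha/T$. Summing over $x$ gives part 1.

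For part 2, let $d=\lfloor\log(T/\alpha)\rfloor-1$. Draw the first $d$ tokens independently and uniformly from a set of two tokens. Draw the rest uniformly among strings that differ from a fixed string in exactly $r$ places. The surprisal is $d+\log\binom{L-d}{r}+r\log(N-1)$, which is at least the stated value. An adversary who resets those $r$ places leaves one of $2^d$ texts. By \eqref{eq:fa}, the success probabilities of the $T$ messages then sum to at most $2^d\alpha\le T/2$.
\end{proof}

\begin{theorem}[Achievability]\label{thm:ach}
For a suitable absolute constant $C$ in \eqref{eq:gamma}, there is a distortionless model-independent scheme that satisfies \eqref{eq:fa}, has the costs stated in Theorem \ref{thm:main}, and achieves
\begin{align*}
\beta^{(r)}(P)\le\Pr_{X\sim P}[\imath(X)\le\Gamma]+\delta\qquad\text{for every }P.
\end{align*}
\end{theorem}

By \eqref{eq:opt}, $\Pr[\imath(X)\le\Gamma]\le\beta^*(\Gamma+\log(1/\delta),P)+\delta$. Theorem \ref{thm:main} thus follows from Theorems \ref{thm:conv} and \ref{thm:ach} after halving $\delta$ and enlarging $C$. Part 2 of the converse shows that the term $r\Lambda$ has the right order in the worst case, when $r\le L^{0.9}/4$ and $1/(\eps\delta)$ is polynomial in $LN$.

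In the proof of Theorem \ref{thm:ach} we assume $\eps\le1/100$ and put
\begin{align*}
\lambda=\Big\lceil\log\frac{LN}{\eps^2\delta}\Big\rceil.
\end{align*}
Both $\eps$ and $\delta$ are rescaled by constants at the end.

\section{Sampler Representation via Windows}

\subsection{Windows and Inner Codes}

The key contains a uniform permutation $\sigma$ of $[1:L]$, and step $u$ reveals the token at position $\sigma(u)$. After $v<L$ steps, one oracle call gives the conditional marginal $P_i^v$ of every unrevealed position $i$. Ordinary sampling draws $X_{\sigma(u)}$ from $p_u:=P^{u-1}_{\sigma(u)}$. Our encoder makes only these $L$ calls. Define
\begin{align*}
\Psi_v=\frac1{L-v}\sum_{i\text{ unrevealed}}H(P_i^v),\qquad\Psi_L=0,\qquad\Phi_v=\Psi_v+\frac1L.
\end{align*}
A \emph{window} with budget $s\ge\lambda$, opened after step $t<L$, proceeds as follows.
\begin{enumerate}
\item Set $w=\min\{L-t,\lfloor s/\Phi_t\rfloor\}\ge1$, and $q_u=P^t_{\sigma(u)}$ for $u\in[t+1:t+w]$.
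\item Obtain a draft $(\tilde X_{t+1},\ldots,\tilde X_{t+w})$ from an inner code.
\item For $u=t+1,\ldots,t+w$, set $X_{\sigma(u)}=\tilde X_u$ with probability $\min\{1,p_u(\tilde X_u)/q_u(\tilde X_u)\}$. Otherwise \emph{reject}: draw $X_{\sigma(u)}$ with probability proportional to $(p_u-q_u)^+$ and close the window immediately.
\end{enumerate}
The window is \emph{clean} if it has no rejection, and \emph{final} if $t+w=L$.

\begin{definition}[Inner Code]
An inner code has an independent key component for each pair $(t,w)$. The encoder reads that component only when it opens the window $(t,w)$ with this code. Given the laws $q_u$ and some data, the code returns a draft and a receipt. The receipt determines a yield $Y\in[0,\bar Y]$. For every fixed input, the draft must have law $\bigotimes_uq_u$, averaged over the key component and the encoder's coins.
\end{definition}

The encoder runs a predetermined sequence of budgets and inner codes, opening each window where the previous one closed. It then finishes the text by ordinary sampling. If the windows reach step $L$, the text is \emph{exhausted} and no further window is opened.

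The \emph{record} of a window lists the positions and tokens it revealed, whether it was clean, and its receipt if it was clean. Unexamined draft tokens are not recorded. The \emph{history} $\cG_j$ consists of $m$, a pad $z_0$ from the key, and the records of the windows before the $j$th. The data for window $j$ will always be a function of $\cG_j$.

\begin{lemma}\label{lem:fresh}
The output has law $P$ for every $m$. Given $\cG_j$, the unrevealed positions are in uniformly random order. Given $\cG_j$ and $\sigma$, the draft of window $j$ has law $\bigotimes_uq_u$.
\end{lemma}

\begin{lemma}\label{lem:mom}
Let $a_u=\min\{\lambda,\log(1/q_u(\tilde X_u))\}$, and let $I=\sum_ua_u$ over the whole draft. Given the history:
\begin{enumerate}
\item $\E I\le s$, and $\E I\ge s-\lambda$ if the window is not final;
\item $\E\sum_{u\ne v}a_ua_v\le(\E I)^2$;
\item $\E\exp(\eps I/\lambda)\le\exp(\eps(1+\eps)s/\lambda)$.
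\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix A.

\subsection{Rejections, Yield, and Exhaustion}

Rejections arise when revealed tokens are informative about the remaining ones. Such information lowers $\Phi$ in expectation, and $\Phi$ stays between $1/L$ and $\log N+1$. The next proposition makes this precise.

\begin{prop}[Adaptive Pinning]\label{prop:pin}
If window $j$ opens after step $t$ and closes at step $\tau$, let $\rho_j=1-\E[\Phi_\tau\mid\cG_j]/\Phi_t$. Let $\rho_j=0$ if it is not opened. Then $\rho_j\ge0$,\begin{align*}
\Pr[\text{window $j$ has a rejection}\mid\cG_j]\le\theta s+\frac{2s\rho_j}\theta\qquad\text{for all }\theta\in(0,1],
\end{align*}
and $\Pr[\sum_j\rho_j>\lambda]\le\delta$.
\end{prop}

The proof is in Appendix B. The last bound does not depend on the number of windows or on the entropy of $P$.

\begin{prop}[Yield]\label{prop:yield}
Suppose that $J$ consecutive windows use budget $s$ and an inner code with $\E[Y\mid\cG_j]\ge\mu$ on windows that are not final, where $\mu\le\bar Y$. Let $\theta\in(0,1]$. With probability at least $1-2\delta$, either the text is exhausted or the clean windows among them have total yield at least
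\begin{align*}
J\mu-\bar Y\big(\theta sJ+2s\lambda/\theta+\sqrt{J\lambda}\big).
\end{align*}
\end{prop}

\begin{prop}[Exhaustion]\label{prop:exh}
Suppose that the encoder plans $J$ windows in all, with total budget $\Sigma$. With probability at least $1-2\delta$, either the text is not exhausted or
\begin{align*}
\imath(X)\le(1+\eps)\Sigma+\lambda(J+1)+\lambda^2/\eps.
\end{align*}
\end{prop}

These are proved in Appendix C. It remains to design inner codes that can be read without the laws $q_u$ and without the window boundaries.

\section{Construction A: A Hashing Approach}

Construction A uses budget $s_A=100\lambda$ and transmits a polynomial $f$ of degree less than $k$ over $\F=\F_{2^{2\lambda}}$. Give the at most $L^2$ pairs $(t,w)$ distinct points $\omega_{t,w}\in\F$. The key component for $(t,w)$ consists of independent uniform labels $g(u,x)\in\F_2^{5\lambda}$ and a uniform pad $z\in\F_2^{5\lambda}$. The hash of a draft $\tilde x$ is $\sum_ug(u,\tilde x_u)$.

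\textbf{Encoding.} Compute the law $\nu$ of the hash under $\bigotimes_uq_u$ by successive convolution. The target is $c=z+(f(\omega_{t,w}),0^{3\lambda})$. Keep it with probability $\min\{1,2^{5\lambda}\nu(c)\}$, and otherwise replace it by a sample proportional to $(\nu-2^{-5\lambda})^+$. Draw the draft from $\bigotimes_uq_u$ conditioned on the resulting hash value, by going backward through the convolution tables. The receipt is $Y=1$ if the target was kept and $Y=0$ otherwise.

The target is uniform and independent of the labels. The selected hash value therefore has law $\nu$, and the draft has the required law. The cost is $O(wN2^{5\lambda})$ operations.

\textbf{Decoding.} For every pair $(t,w)$, hash the received tokens $y_{\sigma(t+1)},\ldots,y_{\sigma(t+w)}$ with that pair's labels and add its pad. If the last $3\lambda$ bits vanish, retain the first $2\lambda$ bits as a claimed value of $f(\omega_{t,w})$. Apply Reed--Solomon decoding to the retained values. This recovers $f$ in polynomial time whenever the correct values outnumber the wrong ones by at least $k$ \cite{roth}.

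\begin{prop}\label{prop:A}
Run $J_A=2k+6r+10^7\lambda^3$ consecutive windows of Construction A, with $f$ determined by the history before the first of them. With probability at least $1-3\delta$, either the text is exhausted or $f$ is recovered from every $y$ with $d_H(y,X)\le r$.
\end{prop}

The proof is in Appendix D.

\section{Construction B: A Polarization Approach}

Construction A uses only a constant fraction of the entropy. Construction B uses nearly all of it, but its decoder needs the exact tokens and the receipt. Construction A will supply both.

\subsection{The Inner Code}

Let $n$ be the smallest power of two with $n\ge(2\lambda/\eps^2)^{10}$, and use budget $s_B=\eps n^2$. The polar transform $F_n$ on $\F_2^n$ \cite{arikan} is defined recursively. The map $F_1$ is the identity. If $U'$ and $U''$ are the transforms of the two halves of the input, then $U_{2i-1}=U'_i+U''_i$ and $U_{2i}=U''_i$. The map is invertible. For independent input bits, the same recursion computes the law of $U_i$ given $U^{i-1}$ in polynomial time.

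\textbf{Folding.} The key component assigns each step $u$ independently to a uniform cell of an $n\times n$ array. It also contains independent uniform labels $g(u,x)\in\F_2^{2\lambda}$. The value of a cell $\mathcal C$ is $V_{\mathcal C}=\sum_{u\in\mathcal C}g(u,\tilde X_u)$. Given the assignment and the labels, the cell values are independent under $\bigotimes_uq_u$, and their laws can be computed by convolution. The array has the same size however thinly the entropy is spread over the window.

\textbf{Polarizing.} For each row and each bit index $a\in[1:2\lambda]$, apply $F_n$ to the $a$th bits of the $n$ cells in that row. \emph{Column} $(a,i)$ is the vector of the $i$th outputs of these transforms, with one entry from each row. Order the $2\lambda n$ columns lexicographically. Given the earlier columns, the entries of a column are independent bits with computable probabilities $\pi_1,\ldots,\pi_n$.

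\textbf{Writing.} For each column the key holds a uniform matrix $A\in\F_2^{n\times n}$ and a uniform pad $z\in\F_2^n$. The encoder generates the columns $U$ in order.
\begin{enumerate}
\item Independently declare entry $j$ \emph{free} with probability $1-|1-2\pi_j|$. Set every other entry to its likelier value.
\item Let $d$ be the largest integer such that the first $d$ rows of $A$, restricted to the free entries, are linearly independent.
\item Choose the free entries uniformly, subject to the first $d$ coordinates of $AU+z$ being the next $d$ data bits.
\end{enumerate}
The encoder then inverts the transforms and draws the draft from $\bigotimes_uq_u$ conditioned on the cell values. The receipt lists the numbers $d$. Their sum is the yield, so $\bar Y=2\lambda n^2$. Given the draft and the receipt, the decoder recomputes the columns and reads the data.

Each pad is fresh, so the free entries are uniform given $A$, the free set and everything earlier. Entry $j$ then takes its less likely value with probability $\min\{\pi_j,1-\pi_j\}$. Each column thus has its correct conditional law, and the draft has law $\bigotimes_uq_u$.

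A bit with bias $D=|1-2\pi|$ is free with probability $1-D$. The entropy lost on it is
\begin{align*}
\ell(D)=h\big(\tfrac{1-D}2\big)-(1-D)\ \ge0.
\end{align*}
Polarization makes this loss small. Polynomial rates of polarization are known \cite{gx,hau}. Appendix E gives a short proof of the form needed here.

\begin{lemma}\label{lem:polar}
Let $(\xi_i,S_i)$, $i\in[1:n]$, be i.i.d.\ discrete pairs with $\xi_i\in\F_2$. Let $U=F_n\xi$ and $D_i=|1-2\Pr[U_i=1\mid U^{i-1},S^n]|$. Then $\frac1n\sum_i\E\,\ell(D_i)\le n^{-1/10}$.
\end{lemma}

\begin{prop}\label{prop:B}
On every window that is not final, Construction B has $\E[Y\mid\cG_j]\ge(1-6\eps)s_B$.
\end{prop}

The proof is in Appendix F.

\subsection{The Combined Scheme and Proof of Theorem \ref{thm:ach}}

Let $b=\lceil\log(T/\alpha)\rceil$, and let $z_0$ be uniform in $\F_2^b$. The data stream is the $b$-bit expansion of $m-1$, added to $z_0$ and followed by zeros. With $\bar Y=2\lambda n^2$, the encoder first runs
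\begin{align*}
J_B=\Big\lceil\frac b{(1-9\eps)s_B}+\frac{2\lambda\bar Y^2}{\eps^2}\Big\rceil
\end{align*}
windows of Construction B. It advances in the data stream only after clean windows.

It then forms a summary over $\F$. For each of these windows, one symbol gives its closing step and whether it was clean, and $n(\log n+1)$ symbols give its recorded receipt. Another $2r$ symbols give the Reed--Solomon syndrome of the tokens revealed so far, viewed as a vector over $\F$. This syndrome corrects $r$ substitutions in polynomial time \cite{roth}. The summary has
\begin{align*}
k=2r+J_B\big(n(\log n+1)+1\big)
\end{align*}
symbols. The encoder sends them as the coefficients of $f$ in $J_A$ windows of Construction A.

The decoder recovers the summary, corrects the tokens of the first phase, and reads $b$ bits from its clean windows. It adds $z_0$, and outputs $m$ if the result represents $m-1\in[0:T-1]$. If there is no such $m$, or if any step fails, it outputs $0$.

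\begin{proof}[Proof of Theorem \ref{thm:ach}]
The key and the decoder do not involve $P$, and the scheme is distortionless by Lemma \ref{lem:fresh}. All tables, key components and window counts have polynomial size. For a fixed text, the $b$ bits read by the decoder are independent of $z_0$. The false-alarm probability is therefore at most $T2^{-b}\le\alpha$.

Apply Propositions \ref{prop:yield} and \ref{prop:B} with $\theta=\eps/\bar Y$. Since $J_B\ge2\lambda\bar Y^2/\eps^2$, each of the three subtracted terms is at most $\eps s_BJ_B$. The guaranteed yield is thus at least $(1-9\eps)s_BJ_B\ge b$. Together with Proposition \ref{prop:A}, this shows that, except with probability $5\delta$, either the text is exhausted or every $y$ within distance $r$ decodes to $m$. Proposition \ref{prop:exh} now gives $\beta^{(r)}(P)\le\Pr[\imath(X)\le\Gamma_0]+7\delta$, where
\begin{align*}
\Gamma_0=(1+\eps)(s_BJ_B+100\lambda J_A)+\lambda(J_A+J_B+1)+\lambda^2/\eps.
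\end{align*}
The choice of $n$ gives $\lambda(n(\log n+1)+1)\le\eps^2n^2=\eps s_B$. Hence
\begin{align*}
\lambda J_B\le\eps s_BJ_B,\qquad\lambda J_A\le2\eps s_BJ_B+10r\lambda+10^7\lambda^4.
\end{align*}
Also $s_BJ_B\le b/(1-9\eps)+O(\lambda^3n^6/\eps)$. It follows that
\begin{align}
\Gamma_0\le(1+O(\eps))\,b+O(r\lambda)+O(\lambda^{63}\eps^{-121}),\label{eq:explicit}
\end{align}
with absolute implied constants. Dividing $\eps$ and $\delta$ by suitable constants completes the proof.
\end{proof}

\section{Discussion of the Constructions}

\subsection{Comparison with Left-to-Right Encoding}

Call an encoder \emph{one-pass} if it emits tokens from left to right and, when it emits $x_u$, has seen only the next-token laws $P(\cdot\mid x^{i-1})$ for $i\le u$. Such an encoder also makes $L$ calls, but it cannot meet the guarantee of Theorem \ref{thm:ach}. The following is a finite-length instance of the loss studied in \cite{arcmark,lattimore}, included for comparison.

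\begin{prop}\label{prop:lr}
Suppose $\ln(T/\alpha)\le2L$. For every one-pass distortionless model-independent scheme satisfying \eqref{eq:fa}, there is a $P$ with $\beta^{(0)}(P)\ge1-2(\alpha/T)^{1/4}$ whose texts all have surprisal at least $\lfloor\sqrt{L\ln(T/\alpha)/2}\rfloor$.
\end{prop}

For fixed $N$, $T$, $\alpha$ and $\delta$, any-order access therefore reduces the surprisal needed from at least order $\sqrt L$ to a power of $\log L$.

\subsection{Comparison Between Constructions A and B}

Construction A can carry the padded message by itself. With $\eps=1/100$ and $k=\lceil b/(2\lambda)\rceil$, Propositions \ref{prop:exh} and \ref{prop:A} give Theorem \ref{thm:ach} with threshold $O(\log(T/\alpha)+r\lambda+\lambda^4)$. Construction B lowers the leading constant to $1+\eps$ at the price of the much larger additive term in \eqref{eq:explicit}. We have not optimized that term, and it gives no useful guarantee at ordinary response lengths.

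\subsection{Extensions and Limitations}

Theorem \ref{thm:main} applies directly whenever conditional marginals are efficiently computable, as they are for hidden Markov models. The outputs of a trained network, however, need not be the marginals of any one distribution. For samplers that unmask many tokens per call, consistency is unnecessary.

\begin{prop}\label{prop:net}
Let the oracle return arbitrary distributions. Suppose that the unwatermarked sampler reveals positions in uniformly random order, calls the oracle at $K$ fixed steps including step $0$, and reuses its latest answers in between. Then there is a polynomial-time model-independent scheme that satisfies \eqref{eq:fa} and reproduces this sampler's law exactly with the same $K$ calls. The bound of Theorem \ref{thm:ach} holds with $\imath(X)$ replaced by $\sum_u\log(1/p_u(X_{\sigma(u)}))$ and with the last term of $\Gamma$ multiplied by $K$.
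\end{prop}

Propositions \ref{prop:lr} and \ref{prop:net} are proved in Appendix G. We make no optimality claim for inconsistent networks. Our guarantees also do not cover key reuse, insertions, deletions or paraphrasing, or models that offer only next-token access.

\section{Conclusion}

Given an exact any-order oracle, the optimum of \cite{he25,htn} can be approached for every text distribution, in polynomial time and with no additional model calls. The decoder needs neither the model nor the prompt, and each substitution by an adversary who knows the key costs logarithmically many bits. The smallest possible additive overhead remains open, as does efficient correction of insertions and deletions.

\appendix

\section{Proofs of Lemmas \ref{lem:fresh} and \ref{lem:mom}}

\textbf{Lemma \ref{lem:fresh}.} Condition on $\sigma$ and $\cG_j$. Opening steps strictly increase, so the key component of window $j$ has not been read and still has its original law. The draft therefore has law $\bigotimes_uq_u$. Given the earlier steps of the window, step $u$ outputs $x$ with probability
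\begin{align*}
\min\{p_u(x),q_u(x)\}+(p_u(x)-q_u(x))^+=p_u(x),
\end{align*}
and rejects with probability $\TV(p_u,q_u)$. The chain rule gives $X\sim P$.

Now consider a record that closes at step $\tau$. Its conditional probability depends on $\sigma$ only through $\sigma(1),\ldots,\sigma(\tau)$. For a clean window, this holds because these positions and the history determine the whole input of the inner code. For any other window, the record depends on the draft only through its examined tokens, whose law is $\bigotimes_{u\le\tau}q_u$. By Bayes' rule and induction on $j$, the remaining order is uniform.

\textbf{Lemma \ref{lem:mom}.} The positions in the window form a uniform $w$-subset of the unrevealed positions. The untruncated surprisal of the draft thus has mean $w\Psi_t\le s$. If the window is not final, then
\begin{align*}
w\Psi_t=w\Phi_t-w/L\ge s-\Phi_t-1\ge s-\log N-2.
\end{align*}
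For $q\in(0,1]$ we have $q(\log(1/q)-\lambda)^+\le2^{-\lambda}$. Truncation therefore lowers the mean by at most $LN2^{-\lambda}\le1$. Since $\lambda\ge\log N+3$, part 1 follows.

Maclaurin's inequality states that, for a list of nonnegative numbers, the average product over subsets of size $i$ is at most the $i$th power of the mean. Draft tokens are independent given their positions, so the case $i=2$ gives part 2. By convexity,
\begin{align*}
\exp(\eps a/\lambda)\le1+(e^\eps-1)a/\lambda\le1+\eps(1+\eps)a/\lambda\qquad(0\le a\le\lambda).
\end{align*}
The case $i=w$ then gives part 3.

\section{Proof of Proposition \ref{prop:pin}}

We first show that, for distributions $p,q$ and $\theta\in(0,1]$,
\begin{align}
\TV(p,q)\le\theta H(q)+\tfrac2\theta\KL(p\|q).\label{eq:tv}
\end{align}
Let $x^*$ be a mode of $q$, and let $d_x=|\sqrt{p(x)}-\sqrt{q(x)}|$. Then
\begin{align*}
\TV(p,q)\le\sum_{x\ne x^*}|p(x)-q(x)|\le\sum_{x\ne x^*}d_x\big(2\sqrt{q(x)}+d_x\big)\le\theta(1-q(x^*))+\tfrac2\theta\sum_xd_x^2.
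\end{align*}
Now \eqref{eq:tv} follows from $1-q(x^*)\le\log(1/q(x^*))\le H(q)$ and the standard inequality $\sum_xd_x^2\le\KL(p\|q)$.

Condition on $\cG_j$. By Lemma \ref{lem:fresh}, we may generate $\sigma(u)$ and $\tilde X_u$ only when step $u$ is reached. We use the filtration of these steps, stopped at $\tau$. For $t\le v<L$ define
\begin{align*}
M_v=\frac1{L-v}\sum_{i\text{ unrevealed}}\ \sum_xP_i^v(x)\log\frac1{P_i^t(x)},
\end{align*}
and put $M_L=M_{L-1}$. These quantities are almost surely finite.

Given the next position, the expectation of $P_i^{v+1}$ is $P_i^v$ for every other unrevealed $i$. Removing a uniformly chosen position preserves an average in expectation. Hence $M_v$ is a martingale with $M_t=\Psi_t$. By concavity of entropy, $\Psi_v$ is a supermartingale, so $\rho_j\ge0$. The difference $\Delta_v=M_v-\Psi_v$ is a nonnegative submartingale. For $v<L$ it is the average of $\KL(P_i^v\|P_i^t)$ over the unrevealed positions. Optional stopping gives
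\begin{align*}
\E\sum_{u=t+1}^\tau\KL(p_u\|q_u)&=\sum_{u=t+1}^{t+w}\E\big[\Delta_{u-1}\mathbf 1\{u\le\tau\}\big]\le\sum_{u=t+1}^{t+w}\E\Delta_{\min\{u-1,\tau\}}\\
&\le w\,\E\Delta_\tau=w(\Psi_t-\E\Psi_\tau)=w\Phi_t\rho_j\le s\rho_j.
\end{align*}
Also $\E\sum_{u=t+1}^\tau H(q_u)\le w\Psi_t\le s$. The rejection probability equals $\E\sum_{u=t+1}^\tau\TV(p_u,q_u)$, so \eqref{eq:tv} proves the first bound.

For the second bound, let $\tau_j$ be the number of steps completed after window $j$. By the definition of $\rho_j$, the sequence $\Phi_{\tau_j}\prod_{i\le j}(1-\rho_i)^{-1}$ is a martingale with mean $\Phi_0$. Since $\Phi\ge1/L$ and $(1-\rho)^{-1}\ge e^\rho$,
\begin{align*}
\E\exp\Big(\sum_j\rho_j\Big)\le L\Phi_0\le LN.
\end{align*}
Markov's inequality gives $\Pr[\sum_j\rho_j>\lambda]\le LNe^{-\lambda}\le\delta$.

\section{Proofs of Propositions \ref{prop:yield} and \ref{prop:exh}}

\textbf{Proposition \ref{prop:yield}.} Set $W_j=0$ if window $j$ has a rejection. Set $W_j$ equal to its yield if it is clean and not final. In the remaining cases, where it is clean and final or is never opened, set $W_j=\bar Y$. Those cases imply exhaustion. Without exhaustion, $\sum_jW_j$ is therefore the total clean yield.

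Each $W_j$ lies in $[0,\bar Y]$ and is determined by $\cG_{j+1}$. Proposition \ref{prop:pin} gives
\begin{align*}
\E[W_j\mid\cG_j]\ge\mu-\bar Y(\theta s+2s\rho_j/\theta).
\end{align*}
By the Azuma--Hoeffding inequality, $\sum_jW_j$ falls more than $\bar Y\sqrt{J\lambda}$ below the sum of its conditional means with probability at most $e^{-2\lambda}\le\delta$. Finally, $\sum_j\rho_j\le\lambda$ except with probability $\delta$.

\textbf{Proposition \ref{prop:exh}.} Consider the product
\begin{align*}
R=\prod_u\frac{q_u(X_{\sigma(u)})+1/(LN)}{p_u(X_{\sigma(u)})}
\end{align*}
over all steps taken inside windows. Each factor has conditional mean at most $1+1/L$. Hence $\E R\le e$, and $R\le2^\lambda$ except with probability $\delta$.

If the text is exhausted, the denominators multiply to $P(X)$. The negative logarithm of a numerator is at most $a_u$ for an accepted token, and at most $\lambda$ for a rejected one. Each window has at most one rejection. Let $I'_j$ be the sum of $a_u$ over the accepted tokens of window $j$. Then exhaustion and $R\le2^\lambda$ imply
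\begin{align*}
\imath(X)\le\lambda(J+1)+\sum_jI'_j.
\end{align*}
The variable $I'_j$ is determined by $\cG_{j+1}$ and is at most the variable $I$ of Lemma \ref{lem:mom}. Applying part 3 of that lemma window by window gives $\E\exp(\eps\sum_jI'_j/\lambda)\le\exp(\eps(1+\eps)\Sigma/\lambda)$. Thus $\sum_jI'_j\le(1+\eps)\Sigma+\lambda^2/\eps$ except with probability $e^{-\lambda}\le\delta$.

\section{Proof of Proposition \ref{prop:A}}

\textbf{Most windows carry their value.} Condition on the history of a window that is not final. Lemma \ref{lem:mom} gives $\E I\ge99\lambda$ and $\operatorname{Var}I\le\E\sum_ua_u^2\le100\lambda^2$. By Chebyshev's inequality, the draft has surprisal below $49\lambda$ with probability at most $0.04$.

Two distinct drafts have the same hash with probability $2^{-5\lambda}$ over the labels. The leftover hash lemma \cite{ill} states the following for such a hash: if all but mass $a$ of a distribution lies on points of probability at most $2^{-c}$, then the expected total variation distance of its hash from uniform is at most $a+\frac12\sqrt{2^{5\lambda-c}}$. This distance is the probability that the target is replaced. Taking $c=49\lambda$ and averaging over the positions gives $\E[Y\mid\cG_j]\ge0.9$.

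Call a window \emph{good} if it is clean and has $Y=1$. Apply Proposition \ref{prop:yield} with $\bar Y=1$ and $\theta=1/(20s_A)$. Except with probability $2\delta$, either the text is exhausted or the number of good windows is at least
\begin{align*}
0.85J_A-4\cdot10^5\lambda^3-\sqrt{J_A\lambda}\ \ge\ \tfrac34J_A.
\end{align*}

\textbf{Few windows can be forged.} Condition on $\sigma$, $X$ and all the records. The pads of the pairs $(t,w)$ that Construction A never opened remain independent and uniform. For a fixed $y$, each such pair is retained independently with probability $2^{-3\lambda}$. More than $r$ are retained with probability at most $(L^22^{-3\lambda})^{r+1}\le2^{-\lambda(r+1)}$. At most $(LN)^r\le2^{\lambda r}$ texts lie within distance $r$ of $X$. Except with probability $2^{-\lambda}\le\delta$, every one of these texts therefore retains at most $r$ unopened pairs.

\textbf{Decoding.} Good windows occupy disjoint sets of positions, so $r$ substitutions alter at most $r$ of them. At least $\frac34J_A-r$ retained values are correct. A wrong value can come only from a window that is not good, an altered good window, or an unopened pair. There are thus at most $\frac14J_A+2r$ wrong values. The difference is at least $J_A/2-3r\ge k$.

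\section{Proof of Lemma \ref{lem:polar}}

For a bit with side information, let $D$ be its conditional bias. Put
\begin{align*}
\eta=\E D^2,\qquad\zeta=\E\sqrt{1-D^2},\qquad\varphi=\sqrt{\eta\zeta}.
\end{align*}
We have $1-\eta\le\zeta\le\sqrt{1-\eta}$. Hence $1\le\eta+\zeta\le5/4$ and $\varphi\le5/8$.

One level of the recursion takes two independent copies of a bit with side information. It produces their sum, marked $-$, and the second bit given the sum, marked $+$. Write $z_i=\sqrt{1-D_i^2}$ for the two copies.

The sum has bias $D_1D_2$, and $1-D_1^2D_2^2=z_1^2+z_2^2-z_1^2z_2^2\le(z_1+z_2-z_1z_2)^2$. Therefore $\eta^-=\eta^2$ and $\zeta^-\le\zeta(2-\zeta)$.

The second bit has bias $|D_1\pm D_2|/(1\pm D_1D_2)$ with probability $(1\pm D_1D_2)/2$. In these two cases $\sqrt{1-D^2}$ equals $z_1z_2/(1\pm D_1D_2)$. Its conditional mean is $z_1z_2$, so its conditional second moment is at least $z_1^2z_2^2$. Therefore $\zeta^+=\zeta^2$ and $\eta^+\le\eta(2-\eta)$.

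By the Cauchy--Schwarz inequality,
\begin{align*}
\frac{\varphi^-+\varphi^+}2\le\frac\varphi2\Big(\sqrt{\eta(2-\zeta)}+\sqrt{\zeta(2-\eta)}\Big)\le\frac\varphi2\sqrt{(\eta+\zeta)(4-\eta-\zeta)}\le\frac{\sqrt{55}}8\varphi\le2^{-1/10}\varphi.
\end{align*}
After $\log n$ levels, the average of $\varphi$ is at most $\frac58n^{-1/10}$.

Finally, $h(\pi)\le\min\{1,2\sqrt{\pi(1-\pi)}\}$ gives $\ell(D)\le\min\{D,\sqrt{1-D^2}\}$. Since $\max\{\eta,\zeta\}\ge1/2$,
\begin{align*}
\E\,\ell(D)\le\min\{\sqrt\eta,\zeta\}\le\sqrt{\min\{\eta,\zeta\}}\le\sqrt2\,\varphi.
\end{align*}
The lemma follows because $5\sqrt2/8<1$.

\section{Proof of Proposition \ref{prop:B}}

Write $s=s_B$ and condition on the history. The entropies below are conditional on the positions, the cell assignment and the labels, and are averaged over them.

\textbf{Loss from folding.} Let $\imath_u=\log(1/q_u(\tilde X_u))$ and $\imath_{\mathcal C}=\sum_{u\in\mathcal C}\imath_u$. Fix the tokens of a cell. Averaged over the labels, the probability of the cell value they produce is at most $2^{-\imath_{\mathcal C}}+2^{-2\lambda}$. By Jensen's inequality,
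\begin{align*}
H(\tilde X_{\mathcal C}\mid V_{\mathcal C})\le\E\log(1+2^{\imath_{\mathcal C}-2\lambda})\le2^{1-\lambda}+\E(\imath_{\mathcal C}-\lambda)^+.
\end{align*}
With $a=\sum_{u\in\mathcal C}a_u$, we have $\sum_{u\ne v\in\mathcal C}a_ua_v\ge a(a-\lambda)$, because each $a_u\le\lambda$. Consequently
\begin{align*}
(\imath_{\mathcal C}-\lambda)^+\le\sum_{u\in\mathcal C}(\imath_u-a_u)+\frac1\lambda\sum_{u\ne v\in\mathcal C}a_ua_v.
\end{align*}
Two steps share a cell with probability $n^{-2}$. Sum over the cells and subtract from $H(\tilde X)=\E\sum_u\imath_u$. Lemma \ref{lem:mom} then gives
\begin{align*}
H(V)\ge\E I-2^{1-\lambda}n^2-\frac{s^2}{\lambda n^2}\ge s-\lambda-2\eps s\ge(1-3\eps)s.
\end{align*}

\textbf{Loss from unpolarized bits.} By the chain rule, $H(V)$ is the sum of $\E h(\pi)$ over all $2\lambda n^2$ column entries. The expected number of free entries is thus $H(V)-\sum\E\,\ell(D)$.

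Permuting the cells uniformly does not change the law of the key. We may therefore fix a list of $n^2$ cell laws and treat a row as a sample of $n$ of them without replacement. Suppose first that we sample with replacement, and draw the cell values independently. For each bit index, Lemma \ref{lem:polar} applies, with the identity of a cell and its earlier bits as side information. The sampled cells are distinct with probability at least $1-\binom n2/n^2\ge1/2$. Since $\ell\ge0$, conditioning on this event at most doubles the expected loss. Hence
\begin{align*}
\sum\E\,\ell(D)\le2\lambda n^2\cdot2n^{-1/10}\le2\eps^2n^2=2\eps s.
\end{align*}

\textbf{Loss from linear dependence.} Suppose that a column has $\phi$ free entries. Its matrix is independent of the free set. For $1\le i\le\phi$, the event $d\le\phi-i$ means that the first $\phi-i+1$ restricted rows are dependent. A union bound over their nontrivial linear combinations bounds its probability by $2^{1-i}$. Thus $\E(\phi-d)\le2$, and the loss over all columns is at most $4\lambda n\le\eps s$.

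The three losses together give $\E Y\ge(1-6\eps)s$.

\section{Proofs of Propositions \ref{prop:lr} and \ref{prop:net}}

\textbf{Proposition \ref{prop:lr}.} Put $a=\sqrt{\ln(T/\alpha)/(2L)}$ and use only two tokens. Draw a random product model as follows. Independently at each position, the law is uniform with probability $a$, and is otherwise a point mass on a uniformly chosen token.

Fix the key and the message, and let $Q$ be the law of the text averaged over this model. A distortionless encoder must obey point masses. Under $Q$, each token value therefore has conditional probability at least $(1-a)/2$ given the past. It follows that
\begin{align*}
\sum_xQ(x)^2\le\Big(\frac{1+a^2}2\Big)^L\le2^{-L}\sqrt{T/\alpha}.
\end{align*}
By \eqref{eq:fa}, the number of binary texts decoded to $m$ is at most $2^L\alpha/T$ on average over the key and $m$. The Cauchy--Schwarz and Jensen inequalities bound the average success probability by $(\alpha/T)^{1/4}$. The surprisal equals the number of uniform positions, which is at least $\lfloor aL\rfloor$ with probability at least $1/2$. Some such model therefore has average success probability at most $2(\alpha/T)^{1/4}$.

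\textbf{Proposition \ref{prop:net}.} Let $P_i^v$ denote the latest oracle answer for position $i$. Consistency of the oracle was used only in Proposition \ref{prop:pin}, and to identify $\prod_up_u(X_{\sigma(u)})$ with $P(X)$. Lemmas \ref{lem:fresh} and \ref{lem:mom} and Propositions \ref{prop:exh} and \ref{prop:B} therefore hold for the sampler's law and for the stated replacement of $\imath(X)$.

A window $(t,w)$ can have a rejection only if the oracle is called after some step $v$ with $t<v<t+w$. This condition is determined by the history. Such a window passes the first of these steps without rejection, so there are at most $K$ such windows. Give them $W_j=\bar Y$ in the proof of Proposition \ref{prop:yield}. Its bound becomes $J\mu-\bar Y(K+\sqrt{J\lambda})$. Adding $2\lambda n^2K$ windows to $J_B$ and a further $10K$ to $J_A$ restores both yield bounds. This increases $\Gamma_0$ by at most $K(\lambda/\eps)^{O(1)}$.

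\end{document}
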